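# On the Worst-Case Mixing Time of the Randomized Midpoint Sampling Method: An Exact Power Law in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Balasubramanian and Erdogdu proved that the randomized midpoint discretizations of the overdamped and underdamped Langevin diffusions are ergodic for small constant step-sizes. We determine how fast this convergence can be guaranteed to be in high dimension. Fix the condition number $\kappa$ and a small step-size $h$, and start the chain at the minimizer. The worst-case mixing time over strongly convex and smooth potentials on $\mathbb R^d$ is then $d^{\theta_*+o(1)}$, where $\theta_*<\infty$ is the exponent of a four-dimensional ruin problem. For small $h$, this exponent becomes positive at $\kappa h^2=48+o(1)$ in the overdamped case and at $\kappa h^4=270+o(1)$ in the underdamped case. At the step-sizes prescribed in the literature for fixed relative accuracy, the exponent itself is of order $\kappa^{4/3}$ and $\kappa^{7/6}$ respectively, up to a logarithm. The lower bound uses a potential that recovers the sampler's random times from the points at which its gradient is evaluated.

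## 1 Introduction

Suppose that an expectation under a density $\pi\propto e^{-f}$ on $\mathbb R^d$ is estimated by averaging along a discretized Langevin diffusion. With a constant step-size $h$, the average converges to the expectation under the stationary law of the discrete chain. The estimate is useful when this law is close to $\pi$ and the chain reaches it quickly. We study the second requirement for the randomized midpoint method of Shen and Lee [SL19].

He, Balasubramanian and Erdogdu [HBE20, Theorems 1 and 3] showed that both versions of this chain converge in total variation when $h$ is small enough. They gave no rate. For strongly convex and smooth $f$, one would expect $O(\log d)$ steps to suffice when the other parameters are fixed. This holds for the Euler scheme [DM19], and dimension-free contraction is also known for several kinetic schemes [LPW24] and for Heun's method [CCLZ26, Proposition 3.2]. The Wasserstein bounds of [SL19, HBE20, YKD24] do not settle the question, because they contain a bias term proportional to $\sqrt d$ and say nothing below that scale.

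The closest negative result is due to Sanz-Serna and Zygalakis [SZ20]. They showed that one step of the deterministic midpoint rule can increase the distance between two points, for a convex potential and an arbitrarily small step. Our basic expanding step is theirs. Like them, we use the control viewpoint of [LRP16], in which gradients are chosen by an adversary. A single expanding step does not imply slow mixing, however. The expansion has to be sustained by one fixed potential, against both the Brownian noise and the random midpoints.

Two recent lower bounds are also related. Chen, Chewi, Lu and Zhang [CCLZ26] bound the bias of the randomized midpoint chains from below on Gaussian targets. They use the fact that all coordinates share a random conditional variance, and this variance appears in our construction too. Bou-Rabee [Bou26] derives metastability of kinetic splitting schemes from attracting cycles. In our regime the noiseless recursion always converges to the minimizer, so there are no such cycles.

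**Our Contributions.**

1. We prove that the worst-case mixing time of each chain is $d^{\theta_*+o(1)}$ and identify $\theta_*$ (Theorems 1 and 2). In the overdamped case, $\theta_*$ is given by a one-dimensional integral condition.
2. We compute the small-step limit of $\theta_*$ for both chains, including the exact thresholds at which it becomes positive (Propositions 2.1 and 3.1). Above them, the ergodic theorems of [HBE20] cannot be improved to a mixing time logarithmic in $d$. No fixed power of $d$ suffices for all $\kappa$.
3. We show that a fixed high-dimensional potential can imitate an adversary who observes the random times (Lemmas 4 and 5). As a consequence, synchronous coupling gives the exact exponent.

### 1.1 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm. The smoothness constant $M$ is normalized to one. In the units of [HBE20], our $h$ stands for $Mh$ in the overdamped case. It is unchanged in the underdamped case, where the friction is $2$ and the inverse mass is $1/M$.

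**Assumption 1.1.** The potential $f\in\mathcal C^2(\mathbb R^d)$ satisfies $mI\preceq D^2f\preceq I$, where $m=1/\kappa$.

A symmetric matrix with spectrum in $[m,1]$ is called *admissible*. The state of a chain is $\xi=(x,v)$, with $v=0$ in the overdamped case, and its norm is
$$\|\xi\|^2=|x+v/2|^2+|v/2|^2 .$$
Let $\xi^*=(\arg\min f,0)$. This is a standard initialization [SL19, HBE20]. For a chain with kernel $P$ and stationary law $\pi_h$ on the state space, define
$$T_d=\sup_f\ \min\{n:\|P^n(\xi^*,\cdot)-\pi_h\|_{\rm TV}\le 1/4\},$$
where $f$ ranges over the potentials on $\mathbb R^d$ that satisfy Assumption 1.1. Throughout, $h_0>0$ is a sufficiently small universal constant.

## 2 Results for the Overdamped Langevin Diffusion

Let $(\alpha_n)$ be independent and uniform on $[0,1]$. With a fresh Brownian motion $W$ at each step, the overdamped chain is
$$
\begin{aligned}
x_{n+1/2}&=x_n-\alpha_{n+1}h\nabla f(x_n)+\sqrt2\,W_{\alpha_{n+1}h},\\
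x_{n+1}&=x_n-h\nabla f(x_{n+1/2})+\sqrt2\,W_h .
\end{aligned}\tag{RLMC}
$$

### 2.1 The Mixing Exponent of Constant Step-size RLMC

Delete the noise from one step, and replace the two gradients by $Ax_n$ and $Bx_{n+1/2}$. Call the resulting linear map $J(\alpha;A,B)$. For RLMC it is $I-hB(I-\alpha hA)$.

A *strategy*, in any dimension, consists of a unit vector $\xi_0$ and Borel choices of admissible matrices $A_j(\alpha_1,\dots,\alpha_{j-1})$ and $B_j(\alpha_1,\dots,\alpha_j)$. It generates the sequence $\xi_j=J(\alpha_j;A_j,B_j)\xi_{j-1}$. Define the smallest ruin probability and its exponent by
$$
\mathsf r_n(\ell)=\inf_{\text{strategies}}\mathbb P\Big(\min_{j\le n}\|\xi_j\|\le e^{-\ell}\Big),
\qquad
\theta_*=\liminf_{\ell\to\infty}\lim_{n\to\infty}\frac{-\log \mathsf r_n(\ell)}{2\ell}. \tag{1}
$$
The inner limit exists by monotonicity.

For RLMC this exponent is explicit. Let $\mathcal D\subset\mathbb C$ be the closed disc with diameter $[m,1]$. For $a\in\mathcal D$, set
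$$\rho_a(\alpha)=\Big|1-\tfrac{1+m}{2}h(1-\alpha ha)\Big|+\tfrac{1-m}{2}h\,|1-\alpha ha| .$$

**Theorem 1.** *Let $\kappa\ge1$ and $0<h\le h_0$. Under Assumption 1.1, the RLMC chain has a unique stationary law, and*
$$\lim_{d\to\infty}\frac{\log T_d}{\log d}=\theta_*=\sup\Big\{\theta\ge0:\ \min_{a\in\mathcal D}\int_0^1\rho_a(\alpha)^{-2\theta}\,d\alpha\le1\Big\}<\infty. \tag{2}$$

**Remark 1.** Two copies of the chain start at distance of order $\sqrt d$, and they can be made to meet once their distance is of order one. When $\theta_*>0$, a potential can make typical random times push the copies apart. They then meet only after an atypical stretch of random times, which has probability $d^{-\theta_*+o(1)}$. The condition in (2) is the classical Cramér–Lundberg condition for this event. The upper bound holds from every starting point within $O(\sqrt d)$ of $\xi^*$, and the lower bound uses $\mathcal C^\infty$ potentials.

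### 2.2 The Exponent for Small Step-sizes

For $0<\lambda<\infty$, let $\vartheta_1(\lambda)$ be the largest nonnegative root of
$$\int_0^1e^{\vartheta(1-\lambda\alpha^2/16)}\,d\alpha=1 .$$
It is positive exactly when $\lambda>48$. Set $\vartheta_1(\infty)=\infty$.

**Proposition 2.1.** *For RLMC with $h\le h_0$, we have $\theta_*\le C(\kappa/h)\log(2+\kappa h^2)$ with a universal constant $C$. If $h\to0$ and $\kappa h^2\to\lambda\in(0,\infty]$, then*
$$\frac{2h}{\kappa}\,\theta_*\to\vartheta_1(\lambda).$$
*If $\lambda<48$, then $\theta_*=0$ eventually.*

**Remark 2.** For accuracy $W_2\le\epsilon\sqrt{d/m}$ with $\epsilon$ fixed and $\kappa$ large, the step-size in [HBE20, Proposition 2.1] and [YKD24, Corollary 1] is of order $\kappa^{-1/3}$. This is the case $\lambda=\infty$. The chain reaches that accuracy in a number of steps independent of $d$, but it may need more than $d^{\kappa^{4/3}}$ steps to reach its own stationary law.

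**Remark 3.** For every $0<\theta<\theta_*$, our example has a set of stationary probability at least $3/4-o(1)$ that the chain, with probability $1-o(1)$, does not visit in its first $d^\theta$ steps. During this time the ergodic average of its indicator is zero. A constant step-size central limit theorem therefore cannot give confidence intervals that are uniformly valid at such run lengths.

## 3 Results for the Underdamped Langevin Diffusion

Put $\psi(t)=(1-e^{-2t})/2$ and $t=\alpha_{n+1}h$. The underdamped chain of [SL19, HBE20] is
$$
\begin{aligned}
x_{n+1/2}&=x_n+\psi(t)v_n-\tfrac12(t-\psi(t))\nabla f(x_n)+2\textstyle\int_0^t\psi(t-s)\,dW_s,\\
x_{n+1}&=x_n+\psi(h)v_n-h\psi(h-t)\nabla f(x_{n+1/2})+2\textstyle\int_0^h\psi(h-s)\,dW_s,\\
v_{n+1}&=e^{-2h}v_n-he^{-2(h-t)}\nabla f(x_{n+1/2})+2\textstyle\int_0^he^{-2(h-s)}\,dW_s .
\end{aligned}\tag{RULMC}
$$

### 3.1 The Mixing Exponent of Constant Step-size RULMC

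Define $J(\alpha;A,B)$ from this recursion as in Section 2.1, and define $\theta_*$ by (1).

**Theorem 2.** *Let $\kappa\ge1$ and $0<h\le h_0$. Under Assumption 1.1, the RULMC chain has a unique stationary law, and*
$$\lim_{d\to\infty}\frac{\log T_d}{\log d}=\theta_*<\infty .$$

### 3.2 The Exponent for Small Step-sizes

The velocity adds a parameter $s$ to the limiting problem. Let
$$\Psi_\lambda(\alpha,s)=1-\frac{\lambda}{64}\big[(\alpha^2+s)^2-4s^2\big],\qquad
\vartheta_2(\lambda)=\sup\Big\{\vartheta\ge0:\min_{s\ge0}\int_0^1e^{\vartheta\Psi_\lambda(\alpha,s)}d\alpha\le1\Big\},$$
and set $\vartheta_2(\infty)=\infty$. The minimum of $\int_0^1\Psi_\lambda\,d\alpha$ is $1-\lambda/270$, attained at $s=1/9$. Hence $\vartheta_2(\lambda)>0$ exactly when $\lambda>270$.

**Proposition 3.1.** *For RULMC with $h\le h_0$, we have $\theta_*\le C(\kappa/h)\log(2+\kappa h^4)$ with a universal constant $C$. If $h\to0$ and $\kappa h^4\to\lambda\in(0,\infty]$, then*
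$$\frac h\kappa\,\theta_*\to\vartheta_2(\lambda).$$
*If $\lambda<270$, then $\theta_*=0$ eventually.*

**Remark 4.** Momentum raises the critical step-size from order $\kappa^{-1/2}$ to order $\kappa^{-1/4}$. For fixed relative accuracy, the step-size in [SL19, YKD24] is of order $\kappa^{-1/6}$, which is still above the threshold. There, $\kappa^{7/6}\le\theta_*=O(\kappa^{7/6}\log\kappa)$ for large $\kappa$.

## 4 Discussion

The two ingredients of the method have opposite effects on mixing. The predictor step permits expansion. The random times guarantee occasional long runs in which the predictor is almost inactive, and these runs keep the mixing time polynomial in $d$.

Our theorems fix $h$ and $\kappa$ and let $d\to\infty$. The lower bound uses compactness, so it does not estimate the dimension at which the power law sets in. It also does not concern step-sizes that tend to zero with $d$ or with the iteration number at fixed $\kappa$.

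## 5 Additional Notations

Set $p=1$ for RLMC and $p=2$ for RULMC. The points $x_q$, for $q\in\frac12\mathbb Z$, are called *queries*, and the gradients there are called *answers*. The *noise* of a step is the collection of Gaussian terms in its formulas. Let $\eta(\alpha)$ be the coefficient of $-\nabla f(x_n)$ in $x_{n+1/2}$. It is strictly increasing, and $0\le\eta(\alpha)\le(\alpha h)^p/p$.

Section 6 is written for both values of $p$, except where RLMC is named. Three computations for $p=2$ are deferred to Section 7.1. Constants in Sections 6.1 and 7.1 are universal. In Sections 6.2 and 6.3 they may depend on $h$, $\kappa$ and earlier choices, but never on $d$.

## 6 Proofs for Section 2

### 6.1 One-step Estimates and the Ruin Problem

**Lemma 1.** *Let $A,B$ be admissible and let $\xi'=J(\alpha;A,B)\xi$.*

*(a) $\|\xi'-\xi\|\le Ch\|\xi\|\le\|\xi\|/2$.*

*(b) $\|\xi'\|^2\le(1-cmh+C\alpha^{2p}h^{2p+1})\|\xi\|^2$.*

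*(c) Under Assumption 1.1, the chain satisfies $\|\xi_{n+1}-\xi^*\|\le(1-cmh)\|\xi_n-\xi^*\|+C|\mathrm{noise}|$.*

*Proof.* Part (a) is immediate. Let $a=Ax$, let $w$ be the midpoint, and let $g=Bw$. Since $(B-mI)(I-B)\succeq0$,
$$\langle w,g\rangle\ge\frac{m|w|^2+|g|^2}{1+m}. \tag{3}$$
We claim that
$$\|\xi'\|^2\le\|\xi\|^2-ch\big(m\|\xi\|^2+|g|^2+|v|^2\big)+2h\eta|a||g| . \tag{4}$$
For $p=1$ this follows from (3), the bound $|w|\ge(1-h)|x|$, and the identity
$$|x-hg|^2=|x|^2-2h\langle w+\eta a,g\rangle+h^2|g|^2.$$
For $p=2$, see Section 7.1. Young's inequality and $|a|\le\sqrt2\|\xi\|$ now give (b).

For (c), translate so that $\xi^*=0$. The noiseless step then has the above form, with $a=\nabla f(x)$ and $g=\nabla f(w)$. Here
$$|a|\le|g|+|x-w|\le|g|+h|v|+\eta|a|,$$
so the negative terms in (4) absorb the last term. As $\nabla f$ is Lipschitz, restoring the noise changes the outcome by at most $C|\mathrm{noise}|$. ∎

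Call a potential *tame* if its Hessian has spectrum in $[1/3,2/3]$. By (b), every step for a tame potential contracts differences by a factor $1-ch$. Suppose that a second copy uses the same randomness, but has each answer perturbed by a vector of norm at most $b$. Summing a geometric series gives
$$|x_q-x_q'|\le Ce^{-chq}\|\xi_0-\xi_0'\|+Cb. \tag{5}$$

**Lemma 2.** *Let $\tau_\ell$ be the first time at which $\|\xi_j\|\notin(e^{-\ell},e^\ell)$, and let $\theta>0$.*

*(a) Strategies in dimension four suffice in (1).*

*(b) $\mathbb P(\tau_\ell>n)\to0$ as $n\to\infty$, uniformly over strategies.*

*(c) If $\|\xi_j\|^{-2\theta}$ is a submartingale for every strategy, then $\theta_*\le\theta$.*

*(d) If, for some strategy, $\|\xi_j\|^{-2\theta}$ is bounded above by a supermartingale, then $\theta_*\ge\theta$.*

*(e) $\theta_*\le C(\kappa/h)\log(2+\kappa h^{2p})$, and $\theta_*=0$ if $\kappa\le4$.*

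*Proof.* (a) A vector $a$ equals $Ax$ for an admissible $A$ exactly when $|a-\frac{1+m}2x|\le\frac{1-m}2|x|$. In that case one can take $A-\frac{1+m}2I$ to be a multiple of a reflection. A step involves only the four vectors $x,v,Ax,Bw$, and the constraints depend only on their inner products. By Gram–Schmidt, any strategy can therefore be copied in $\mathbb R^4$, one answer at a time, with the same norms.

(b) Let $\bar\alpha=\min\{1,c'(\kappa h^{2p})^{-1/(2p)}\}$ with $c'$ small. By Lemma 1(b), a step with $\alpha\le\bar\alpha$ multiplies the squared norm by at most $1-cmh/2$. A sufficiently long run of such steps forces an exit.

(c) Optional stopping and Lemma 1(a) give
$$1\le e^{-2\theta\ell}+(2e^\ell)^{2\theta}\Big[\mathbb P\big(\min_{j\le n}\|\xi_j\|\le e^{-\ell}\big)+\mathbb P(\tau_\ell>n)\Big].$$
Take the infimum over strategies, let $n\to\infty$ using (b), and let $\ell\to\infty$.

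(d) This is the maximal inequality for nonnegative supermartingales.

(e) The hypothesis of (c) holds whenever $\bar\alpha(1-cmh/2)^{-\theta}\ge1$. If $\kappa\le4$, then $\bar\alpha=1$. ∎

*Proof of the formula for $\theta_*$ in (2).* For RLMC, rotate and rescale so that $x=1\in\mathbb C$ and $Ax=a\in\mathcal D$. Then $w=1-\alpha ha$, and $Bw$ ranges over the ball with center $\frac{1+m}2w$ and radius $\frac{1-m}2|w|$. The largest possible value of $|x-hBw|$ is therefore $\rho_a(\alpha)$.

If the minimum in (2) exceeds one, apply Lemma 2(c). Otherwise, use a minimizing $a$ and a maximizing $B$ at every step, and apply Lemma 2(d). ∎

*Proof of Proposition 2.1.* The first claim is Lemma 2(e). As $h,m\to0$, uniformly in $a$ and $\alpha$,
$$\log\rho_a(\alpha)=-(1+o(1))\,mh+(1+o(1))\,\tfrac14\alpha^2h^3(\operatorname{Im}a)^2 .$$
Also $\max_{\mathcal D}|\operatorname{Im}a|\to1/2$. Take $\theta=\vartheta/(2mh)$ with $\vartheta>0$. The minimum in (2) then tends to $\int_0^1e^{\vartheta(1-\lambda\alpha^2/16)}d\alpha$, read as zero if $\lambda=\infty$.

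By strict convexity in $\vartheta$, this limit is below one for $\vartheta<\vartheta_1(\lambda)$ and above one for $\vartheta>\vartheta_1(\lambda)$. The two cases of the preceding proof give the convergence. If $\lambda<48$, then eventually $\int_0^1\log\rho_a\,d\alpha<0$ for all $a$, and Jensen's inequality gives $\theta_*=0$. ∎

### 6.2 Proof of the Upper Bound in Theorem 1

The chain is Feller and has a positive transition density. Together with Lemma 1(c), this gives a unique stationary law, under which $\mathbb E\|\xi-\xi^*\|\le C\sqrt d$.

Fix $\theta>\theta_*$, and choose $\ell$ and $n$ with $\mathsf r_n(\ell)\ge e^{-2\theta\ell}$. Start one copy of the chain within $O(\sqrt d)$ of $\xi^*$ and another from $\pi_h$. By Lemma 1(c), Markov's inequality and Gaussian concentration, there is $C_1$ such that both copies stay within $C_1\sqrt d$ of $\xi^*$ for $d^{\theta+1}$ steps with probability at least $0.9-o(1)$.

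Couple the copies synchronously and condition on the Brownian paths. Their normalized difference is generated by a strategy, whose matrices are Hessians averaged over segments. The same is true after any stopping time. Apply the bound on $\mathsf r_n(\ell)$ successively, $\lceil\log(2C_1\sqrt d)/\ell\rceil$ times. It follows that a difference of norm at most $2C_1\sqrt d$ falls to at most one within $O(\log d)$ steps, with probability at least $cd^{-\theta}$.

From there the copies can meet in one step with probability at least $c$. Indeed, condition on a value $\alpha\le1/2$ and on the Brownian path up to time $\alpha h$. The next states are then Gaussian with a common covariance at least $cI$, and their means are at distance at most two.

Repeat this attempt in rounds of length $O(\log d)$. After $Cd^\theta$ rounds, with $C$ large, the probability that the copies have not met is below $1/4$ for large $d$. All constants are uniform in $f$, so $T_d\le Cd^\theta\log d$. ∎

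### 6.3 Proof of the Lower Bound in Theorem 1

We may assume that $\theta_*>0$, so that $m<1/4$. Fix $0<\theta<\theta_1<\theta_2<\theta_*$. We first make a good strategy independent of its starting vector. We then show how a potential can read the random times and play this strategy repeatedly.

#### 6.3.1 A Strategy for All Starting Vectors

A *block* is a choice of matrices $A_j,B_j$ as in a strategy, together with a stopping time $1\le\tau\le n_0$ for the sequence $(\alpha_j)$. Let $\mathcal J$ denote the product of its maps $J(\alpha_j;A_j,B_j)$ up to time $\tau$.

**Lemma 3.** *For some $K,n_0$ and $\delta>0$, there is a block in dimension $K$ whose matrices have spectrum in $[m+\delta,1-\delta]$ and which satisfies*
$$\sup_{\|\xi\|=1}\mathbb E\|\mathcal J\xi\|^{-2\theta_2}\le\tfrac12 .$$

*Proof.* Fix $\theta_3\in(\theta_2,\theta_*)$. Take $\ell$ large and then $n$ large. By (1) and Lemma 2(a,b), there is a strategy in $\mathbb R^4$ for which ruin by time $n$ and the event $\{\tau_\ell>n\}$ each have probability at most $e^{-2\theta_3\ell}$. Let $J_0$ be its product up to time $\tau_\ell\wedge n$. Then
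$$\mathbb E\|J_0\xi_0\|^{-2\theta_2}\le e^{-2\theta_2\ell}+2e^{-2\theta_3\ell}(2e^\ell)^{2\theta_2}, \tag{6}$$
and the right side tends to zero as $\ell\to\infty$.

Identify states in dimension $k$ isometrically with $\mathbb R^p\otimes\mathbb R^k$. Let $\Phi_i$ be the $p\times p$ matrix of one scalar step with $A=B=1/2$, followed by $\lceil1/h\rceil$ steps with $A=B=\mu_i$. There are universal $\mu_1,\mu_2\in[1/2,1]$ and $c_0>0$ such that
$$\sum_{i=1}^2(\Phi_iu)(\Phi_iu)^\top\succeq c_0I_p \tag{7}$$
for all unit vectors $u$ and all values of the random times. This is clear for $p=1$. For $p=2$, see Section 7.1.

Let $K=8l$ and define the block as follows.

1. In the first step, use $I/2$, and generate a Haar orthogonal matrix $O$ on $\mathbb R^K$ as a Borel function of $\alpha_1$. Conjugate all later matrices by $O$.
2. For $\lceil1/h\rceil$ steps, use $l$ diagonal copies of $\operatorname{diag}(\mu_1I_4,\mu_2I_4)$.
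3. Then use $2l$ diagonal copies of the stopped strategy, driven by the subsequent random times.

Put $Q=J_0(\Phi_1\otimes I_4)\oplus J_0(\Phi_2\otimes I_4)$. Then $\|\mathcal J\xi\|^2=\operatorname{tr}(Q\widehat\Sigma Q^\top)$, where $\widehat\Sigma$ is the sum of the outer products of the $l$ pieces of $(I_p\otimes O)\xi$.

Let $\Sigma$ be the $p\times p$ Gram matrix of $\xi$, which has trace one. Represent two Haar columns by orthonormalized Gaussian vectors. The law of large numbers gives $\widehat\Sigma-\Sigma\otimes I_8/8\to0$ in probability as $l\to\infty$, uniformly in $\xi$. By (7),
$$\operatorname{tr}\big(Q(\Sigma\otimes I_8)Q^\top\big)\ge c_0\|J_0\|_{\rm HS}^2\ge c_0\|J_0\xi_0\|^2 .$$
The singular values of $Q$ lie in $[2^{-n_0},2^{n_0}]$, where $n_0$ does not depend on $l$. Hence
$$\limsup_{l\to\infty}\ \sup_{\|\xi\|=1}\mathbb E\|\mathcal J\xi\|^{-2\theta_2}\le(8/c_0)^{\theta_2}\,\mathbb E\|J_0\xi_0\|^{-2\theta_2}.$$
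By (6), we can choose $\ell$ and then $l$ so that the supremum is at most $1/4$. Finally, replace each matrix $A$ by $(1-4\delta)A+2\delta I$, and likewise each $B$. For small $\delta$, the supremum remains below $1/2$. ∎

#### 6.3.2 Reading the Random Times

Extend the random times and the Brownian paths to all steps $n\in\mathbb Z$. Define the *history* of a query by
$$\omega_n=(0,\alpha_n,\alpha_{n-1},\dots),\qquad\omega_{n+1/2}=(\alpha_{n+1},\alpha_n,\dots).$$
These are points of the compact space $[0,1]^{\mathbb N}$. The convention is consistent, since a midpoint with $\alpha_{n+1}=0$ equals $x_n$.

For a tame potential and any fixed random times, contraction defines a chain started in the infinite past. Its moments of every order are bounded uniformly in the times, by Lemma 1(c). The law of a query is a $W_2$-continuous function of its history, being a uniform limit of the laws for chains started at finite times.

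A *feature* is a function of the form
$$F(\omega_q)=\mathbb E\big[Y_q^{(1)}\mid(\alpha_j)\big],$$
where $Y_q$ is the query of this chain for a smooth tame potential on $\mathbb R^2$. Features are continuous.

Let $V_q$ be the conditional variance of the query for the one-dimensional potential $y^2/4$. Call $\omega_n$ and $\omega_{n+1/2}$ *generic* if $0<\alpha_j<1$ for all $j\le n$ and the numbers $V_r$, for $r\le n$, are distinct.

**Lemma 4.** *(a) The features separate generic histories.*

*(b) Let $E_{j,i}(\epsilon)$ be the event that $\alpha_j\notin[\epsilon,1-\epsilon]$, or that $|V_r-V_{r'}|<\epsilon$ for some $r\in\{j-\frac12,j\}$ and $j-i\le r'<r$. For fixed $i\ge1$, its conditional probability given $(\alpha_k)_{k<j}$ tends to zero uniformly as $\epsilon\to0$.*

*Proof.* (a) For the scalar potential $\mu y^2/2$, let $-G_{qr}(\mu)$ be the change in query $q$ caused by adding one to answer $r<q$. By (5), $\sum_r|G_{qr}(\mu)|\le C$ for $\mu\in[0.4,0.6]$. For fixed $b,k>0$ and small $\epsilon$, the potential
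$$\tfrac\mu2y_1^2+\tfrac14y_2^2+\epsilon\, b^{-1}\sin(by_1)\cos(ky_2)$$
is tame. By linearity, its feature equals
$$-\epsilon\sum_{r<q}G_{qr}(\mu)\,\mathbb E\big[\cos(bY_r^{(1)})\cos(kY_r^{(2)})\mid(\alpha_j)\big].$$
Divide by $-\epsilon$, let $\epsilon\to0$ using (5), and then let $b\to0$. The limit is $\sum_rG_{qr}(\mu)e^{-k^2V_r/2}$.

By uniqueness of Laplace transforms, the features determine the signed measure $\sum_rG_{qr}(\mu)\delta_{V_r}$ for every $\mu\in[0.4,0.6]$. For a generic history, they therefore determine the collection of nonzero functions $G_{qr}$.

List the earlier queries as $r_1>r_2>\cdots$, and put $r_0=q$. Let $-c_i$ be the coefficient of answer $r_i$ in query $r_{i-1}$. For a generic history all $c_i$ are positive. A perturbation gains a factor $-\mu$ each time it passes through an intermediate answer. Thus $G_{qr_i}$ is a polynomial of degree exactly $i-1$, with leading coefficient $(-1)^{i-1}c_1\cdots c_i$. The degrees put the polynomials in order, and the leading coefficients then give every $c_i$.

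An answer at an integer index enters directly only into the next midpoint. Hence $G_{qr_2}(0)=0$ if $q$ is an integer, while $G_{qr_2}(0)>0$ if $q$ is a midpoint. This identifies the type of $q$. For each integer $r_i$ we have $c_i=\eta(\alpha_{r_i+1})$, and $\eta$ is injective. The whole history is therefore determined.

(b) Fix the covariance of the scalar state at time $j-1$, which ranges over a compact set. Then $V_{j-1/2}$, $V_j$ and their difference are nonconstant analytic functions of $\alpha_j$. For $p=1$, the first two are quadratics with leading coefficients $(h/2)^2V_{j-1}$ and $(h/2)^4V_{j-1}$, where $V_{j-1}>0$. For $p=2$, see Section 7.1.

All level sets of these functions are therefore null. By compactness, the measure of the set where one of them is within $\epsilon$ of a given level tends to zero, uniformly in the covariance and the level. A union bound finishes the proof. ∎

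A potential that reads only a finite part of the history needs a rule for when blocks begin. We use the maximum of a sliding window, a device familiar from document fingerprinting [SWA03].

Given an integer $w$, let $\sigma_n$ be the index of the largest of $\alpha_{n-w+1},\dots,\alpha_n$. Run the block of Lemma 3 repeatedly on the inputs $\alpha_{\sigma_n+1},\alpha_{\sigma_n+2},\dots$. Let $A_{n+1},B_{n+1}$ be the matrices that this run prescribes for step $n+1$. Call $n$ a *start* if the run begins a new block with that step. This event and $A_{n+1}$ depend only on $\alpha_{n-w+1},\dots,\alpha_n$, while $B_{n+1}$ also depends on $\alpha_{n+1}$.

**Lemma 5.** *Let $b,\varepsilon>0$. One can choose $w$, a vector of features $F=(F_1,\dots,F_L)$, a smooth matrix-valued map $H$ on $\mathbb R^L$, and a random set of "bad" times with the following properties.*

*(a) The values of $H$ are symmetric with spectrum in $[m+\delta,1-\delta]$, and its first two derivatives are bounded.*

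*(b) If $n$ is not bad, then $\sigma_{n+1}=\sigma_n$ and*
$$\|H(F(\omega_n))-A_{n+1}\|_{\rm op}\le\varepsilon,\qquad\|H(F(\omega_{n+1/2}))-B_{n+1}\|_{\rm op}\le\varepsilon .$$

*(c) The number $N_{k,n}$ of bad times in $[k,n)$ satisfies $\mathbb Ee^{bN_{k,n}}\le Ce^{\varepsilon(n-k)}$.*

*Proof.* There will be three kinds of bad times. By Hölder's inequality, it suffices to prove (c) for each kind with $3b$ in place of $b$.

*Resets.* Declare $n$ bad if $\sigma_{n+1}\ne\sigma_n$. Then either $\alpha_{n+1}$ exceeds its $w-1$ predecessors, or $\alpha_{n-w+1}$ exceeds its $w-1$ successors. Partition $\mathbb Z$ into intervals of length $w$. Each reset gives a left-to-right or right-to-left record in one of these intervals.

The number $\mathcal R$ of records in one direction in an interval satisfies
$$\mathbb Ex^{\mathcal R}=\prod_{i\le w}\Big(1+\frac{x-1}i\Big)\le(ew)^x,\qquad x\ge1.$$
By independence and Cauchy–Schwarz, the required exponential moment is at most $(ew)^{e^{6b}((n-k)/w+2)}$. A large $w$ therefore suffices. Fix it, and let $\gamma>0$ be small.

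*Nearly nongeneric histories.* By Lemma 4(b), choose $\epsilon_i>0$ so that $E_{j,i}(\epsilon_i)$ has conditional probability at most $\gamma e^{-i^2}$. Let $D_j$ be the supremum of the $i$ for which this event occurs, with $D_j=0$ if there is none. Declare $n$ bad if $D_j>n-j$ for some $j\le n$. The complementary condition is closed and implies genericity.

The number of these bad times in $[k,n)$ is at most $\sum_{j<n}D_j1_{\{D_j>k-j\}}$. Successive conditioning bounds its exponential moment by
$$\prod_{j<n}\Big(1+\gamma\sum_{i>(k-j)_+}e^{3bi-i^2}\Big)\le e^{C_b\gamma(n-k+1)} .$$

*Discontinuities.* By Lusin's theorem, $(A_{n+1},B_{n+1})$ is a continuous function of $(\alpha_{n-w+1},\dots,\alpha_{n+1})$ on a compact subset of $(0,1)^{w+1}$ of measure at least $1-\gamma$. Declare $n$ bad outside this set. These events are independent within each residue class modulo $w+1$. Hölder's inequality bounds the exponential moment by $(1+\gamma e^{3b(w+1)})^{(n-k)/(w+1)+1}$. Taking $\gamma$ small proves (c).

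Now consider the histories $\omega_n$ and $\omega_{n+1/2}$ for which $n$ is not bad of the last two kinds. They form two disjoint compact sets of generic histories, and the prescribed matrix is continuous on their union. By Lemma 4(a) and the Stone–Weierstrass theorem, this matrix is uniformly approximated by a symmetric matrix polynomial in finitely many features. (This step follows the approximation of fading-memory operators in [BC85].)

Cut off the polynomial outside a neighborhood of the range of these features. Project its values onto the convex set of matrices in (a), and mollify. This gives $H$. ∎

#### 6.3.3 The Potential

The parameters $b,\varepsilon$ of Lemma 5 will be fixed below in terms of $n_0,\theta_1,\theta_2$ only. Put
$$R=\sqrt d/\log d,\qquad R_0=\log^3d .$$
Write $x=(z,y)$ with $z\in\mathbb R^K$. The vector $y$ contains $\lfloor d/(8L)\rfloor$ pairs of coordinates for each feature $F_j$, and a remaining part $y'$ of dimension at least $d/2$.

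Let $U(y)$ be $|y'|^2/4$ plus the sum, over all pairs, of the tame potential defining the corresponding feature. Then $U$ is tame. Let $u_j(y)$ be the average of the first coordinates of the pairs assigned to $F_j$. The linear map $u$ has norm $O(d^{-1/2})$.

Choose a smooth radial cutoff $0\le\chi\le1$ such that:

- $\chi=0$ for $|z|\le\log^2d$ and for $|z|\ge3C_\delta R$;
- $\chi=1$ for $C_\delta\log^2d\le|z|\le3R$;
- $|z||\nabla\chi|+|z|^2\|D^2\chi\|_{\rm op}\le\delta/10$.

A slowly varying function of $\log|z|$ has these properties when $C_\delta$ is large. Define
$$f_0(z,y)=U(y)+\tfrac14|z|^2+\tfrac12\chi(z)\big\langle z,\big(H(u(y))-\tfrac12I\big)z\big\rangle .$$
Its $zz$-Hessian is within $\delta/2$ of $\chi H+(1-\chi)I/2$. Its mixed Hessian is $O(R/\sqrt d)$, and its $yy$-Hessian is $D^2U+O(R^2/d)$. For large $d$, the spectrum of $D^2f_0$ thus lies in $[m+\delta/4,1-\delta/4]$.

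Finally we move the minimizer to $x_0=(Re_1,\arg\min U)$. Note that $|\nabla f_0(x_0)|\le R$. Let $\phi$ be a fixed smooth function equal to one near zero and to zero on $[1,\infty)$. For a small constant $\varrho=\varrho(h)$, set
$$f(x)=f_0(x)-\phi\Big(\frac{|x-x_0|^2}{\varrho^2d}\Big)\langle\nabla f_0(x_0),x-x_0\rangle .$$
This changes the Hessian by $O(R/\sqrt d)=o(1)$ and the gradient by at most a universal multiple of $R$. So $f$ satisfies Assumption 1.1, and its minimizer is $x_0$. Moreover $f=f_0$ wherever $|y'|>\varrho\sqrt d$.

#### 6.3.4 Slow Mixing

Let $\zeta_n$ be the $z$-part of the state, including its velocity. Consider two runs, both with zero initial velocity. The first starts at $x_0$. The second starts at $(0,\arg\min U)$ with $y'$ replaced by a vector of norm $\sqrt d$.

For each run, the following statements hold up to time $d^{\theta_*+1}$ on an event $\mathcal E$ of probability $1-o(1)$.

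1. *The noise in the $z$-coordinates is at most $\log d$ at every step.* This follows from Gaussian tail bounds.

2. *Every query with $q\ge1$ has $|y'_q|>\varrho\sqrt d$.* We have $|\nabla_yf-\nabla U|=O(R)$ everywhere. By (5), $y_q$ is within $o(\sqrt d)$ of the chain for $U$ with the same start. Given the random times, the $y'$-part of that chain is Gaussian. The last completed step alone contributes covariance at least $ch^3I$. Gaussian small-ball bounds give the claim for small $\varrho$. For the second run, the claim also holds at $q=0,\frac12$, by the choice of its start.

3. *There is $n_1\ge1$, independent of $d$, such that $\|H(u(y_q))-H(F(\omega_q))\|_{\rm op}\le\varepsilon$ for $q\ge n_1$.* Let $\bar y_q$ be the chain for $U$ started in the infinite past. Its state at time zero is $O(\sqrt d)$ with probability $1-o(1)$. Then (5) gives $|u(y_q)-u(\bar y_q)|\le Ce^{-chq}+o(1)$. Given the random times, $u_j(\bar y_q)$ averages order $d$ independent variables with mean $F_j(\omega_q)$ and uniformly bounded moments of every order. By Rosenthal's inequality, any fixed deviation has probability smaller than every negative power of $d$. A union bound gives the claim.

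On $\mathcal E$, induction and Lemma 1(c) show that the second run has $\|\zeta_n\|=O(\log d)$, since its $z$-part sees only the potential $|z|^2/4$. By Section 6.2, this run is within total variation distance $1/4$ of stationarity at time $d^{\theta_*+1}$. Therefore
$$\pi_h(\|\zeta\|<R_0)\ge\tfrac34-o(1). \tag{8}$$

We show that the first run avoids this set for $d^\theta$ steps. On $\mathcal E$ we have $\|\zeta_{j+1}\|\ge\|\zeta_j\|/3$ whenever $\|\zeta_j\|\ge R_0$. For $j\ge1$ this follows from $|\nabla_zf_0|\le|z|$. For $j=0$ it follows from the universal bound on $|\nabla f-\nabla f_0|/R$.

Also, $\nabla_zf_0=H(u(y))z+O(\log^2d)$ for $|z|\le3R$. So if $j\ge n_1$ is not bad and $R_0\le\|\zeta_j\|\le R$, then for large $d$,
$$\|\zeta_{j+1}-J(\alpha_{j+1};A_{j+1},B_{j+1})\zeta_j\|\le C\varepsilon\|\zeta_j\| \tag{9}$$
with a universal $C$.

Fix $n_1\le k<n\le d^\theta$. Let $t_1$ be the first start at or after $k$. Given $t_i$, let $\tau_i$ and $\mathcal J_i$ be the duration and product of the block with inputs $\alpha_{t_i+1},\alpha_{t_i+2},\dots$. Let $t_{i+1}$ be the first start at or after $t_i+\tau_i$. These are stopping times, so Lemma 3 and successive conditioning give
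$$\mathbb EZ\le1,\qquad Z=\prod_{i:\,t_i<n}2\Big(\frac{\|\mathcal J_i\zeta_{t_i}\|}{\|\zeta_{t_i}\|}\Big)^{-2\theta_2}.$$

Call block $i$ *clean* if $t_i+\tau_i\le n$ and $[t_i,t_i+\tau_i)$ contains no bad time. For a clean block, the prescribed matrices are those of the block, and $t_{i+1}=t_i+\tau_i$. Any $n_0$ consecutive times without a reset contain a start. Hence every step outside the clean blocks is within $2n_0$ of $k$, of $n$, or of a bad time in $[k,n)$. There are $O(n_0(1+N_{k,n}))$ such steps.

Suppose that $\mathcal E$ holds and that $R_0\le\|\zeta_j\|\le R$ for $k\le j<n$. By (9), if $\varepsilon$ is small in terms of $n_0$ and $\theta_2$, every clean block satisfies
$$\|\zeta_{t_i+\tau_i}\|^{-2\theta_2}\le\tfrac32\|\mathcal J_i\zeta_{t_i}\|^{-2\theta_2}.$$
Each remaining step loses at most a factor three, and each factor in $Z$ is bounded above and below. Consequently
$$\Big(\frac{\|\zeta_k\|}{\|\zeta_n\|}\Big)^{2\theta_2}\le Z\,\Big(\frac34\Big)^{(n-k)/n_0}e^{C_2(1+N_{k,n})}=:X_{k,n},$$
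where $C_2$ depends only on $n_0$ and $\theta_2$.

Put $\beta=\theta_1/\theta_2$. In Lemma 5, take $b=C_2\beta/(1-\beta)$ and take $\varepsilon$ sufficiently small. Hölder's inequality gives
$$\mathbb EX_{k,n}^\beta\le C\Big(\frac34\Big)^{\beta(n-k)/n_0}\big(\mathbb Ee^{bN_{k,n}}\big)^{1-\beta}\le Ce^{-c(n-k)} .$$

Finally, suppose that $\mathcal E$ holds and that $n\le d^\theta$ is the first time with $\|\zeta_n\|<R_0$. Take the smallest $k\ge n_1$ such that $\|\zeta_j\|\le R$ throughout $[k,n]$. Then $\|\zeta_k\|\ge3^{-n_1}R$. Markov's inequality and a sum over $k<n$ yield
$$\mathbb P\Big(\mathcal E,\ \min_{n\le d^\theta}\|\zeta_n\|<R_0\Big)\le Cd^\theta(R_0/R)^{2\theta_1}\to0 .$$
Together with (8), this gives $T_d\ge d^\theta$ for all large $d$. Letting $\theta\uparrow\theta_*$ completes the proof of Theorem 1. ∎

## 7 Proofs for Section 3

### 7.1 Proof of Theorem 2

The argument of Section 6 applies once we supply the three deferred computations.

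*Inequality (4).* Put $S=x+v/2$. Since $\psi(t)+e^{-2t}/2=1/2$, a noiseless step gives exactly $S'=S-hg/2$. Expanding $|S'|^2+|v'|^2/4$, we obtain
$$\|\xi'\|^2=\|\xi\|^2-h\big[\langle x,g\rangle+\langle v,g\rangle+|v|^2\big]+O\big(h^2(|v|^2+|g|^2)\big). \tag{10}$$
Substitute $x=w-\psi(\alpha h)v+\eta a$ and apply (3). Then use
$$\tfrac12|g|^2+\langle v,g\rangle+|v|^2\ge\tfrac16(|g|^2+|v|^2),\qquad\|\xi\|^2\le C(|w|^2+|v|^2).$$
This proves (4).

*Inequality (7).* Uniformly in the random times, $\Phi_i$ is within $O(h)$ of the time-one map of $\ddot x+2\dot x+\mu_ix=0$. Let $x_1,x_2$ solve these two equations with the same unit initial state. Their Wronskian at time one is
$$(\mu_1-\mu_2)\int_0^1e^{-2(1-t)}x_1(t)x_2(t)\,dt .$$
When $\mu_1=\mu_2=1$, the integral is bounded below by a positive constant over all unit initial states. This remains true for $\mu_1=1$ and some fixed $\mu_2<1$. So for $h\le h_0$, the bounded vectors $\Phi_1u$ and $\Phi_2u$ have determinant bounded away from zero. This proves (7).

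*Nonconstancy in Lemma 4(b).* The formulas for $V_{j-1/2}$ and $V_j$ are entire functions of $t=\alpha_jh$. Let $t\to+\infty$ in these formulas. The midpoint noise has variance $t+O(1)$, so $V_{j-1/2}\to\infty$. The formula for the covariance of the midpoint with $x+\psi(h)v+2\int_0^h\psi(h-s)\,dW_s$ is $O(e^{2t})$. Hence
$$V_j=\tfrac14h^2\psi(h-t)^2\,V_{j-1/2}+O(e^{4t}).$$
Since $\psi(h-t)^2$ is of order $e^{4t}$, we get $V_j/V_{j-1/2}\to\infty$. Both functions and their difference are therefore nonconstant. ∎

### 7.2 Proof of Proposition 3.1

The first claim is Lemma 2(e).

*Upper limit.* Let $\lambda<\infty$ and $\|\xi\|=1$. Write $a=x/2+a'$, where $|a'|\le|x|/2$. Then
$$(1-\eta/2)x=w-\psi(\alpha h)v+\eta a'.$$
Since $\langle w,g\rangle\ge0$, $|x|\le1+|v|$ and $\eta\le\alpha^2h^2/2$, we have
$$\langle x,g\rangle\ge\langle w,g\rangle-(1+h)\tfrac14\alpha^2h^2|g|-Ch|v||g| .$$
Also $|w|\ge1-h-C|v|$, so $m|w|^2\ge m-o(m+|v|^2)$. Equations (3) and (10) now give
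$$\|\xi'\|^2\le1-h\Big[(1-o(1))\big(m+|v|^2+|g|^2\big)-\big(|v|+(1+h)\tfrac14\alpha^2h^2\big)|g|\Big].$$
Maximize over $|g|$ and write $|v|=sh^2/4$. Uniformly in the state, the matrices and $\alpha$,
$$\log\|\xi'\|^2\le-mh\big[\Psi_\lambda(\alpha,s)-o(1)(1+s^2)\big]. \tag{11}$$
The value of $s$ is determined before $\alpha$ is drawn, and $\Psi_\lambda\ge cs^2-C$ with constants depending on $\lambda$.

Thus, for $\vartheta>\vartheta_2(\lambda)$, Lemma 2(c) eventually applies with $\theta=\vartheta/(mh)$. If $\lambda<270$, the mean of the right side of (11) is eventually negative for all $s$. By Jensen's inequality, Lemma 2(c) then applies for every $\theta>0$, so $\theta_*=0$.

*Lower limit.* Let $0<\vartheta<\vartheta_2(\lambda)$. There are $0<\lambda_0<\lambda$ and $s\ge0$ with
$$\int_0^1e^{\vartheta\Psi_{\lambda_0}(\alpha,s)}d\alpha<1. \tag{12}$$
For finite $\lambda$ this follows from strict convexity and continuity. For $\lambda=\infty$, take $s=0$ and $\lambda_0$ large.

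We give a strategy in $\mathbb R^2=\mathbb C$, started at $x=1$, $v=0$. Put $\varepsilon=\sqrt{\lambda_0m}$ and $\beta=\varepsilon(\alpha^2+s)/8$, and choose
$$a=\Big(\frac{1+m}2-\frac{i\varepsilon}{2h^2}\Big)x,\qquad g=\big(m+(1+h)\beta^2+i\beta\big)w .$$
Both multipliers eventually lie in $\mathcal D$. By the proof of Lemma 2(a), these answers come from admissible matrices.

Let $\nu=v/S$ and $V=-\operatorname{Im}\nu$. As long as $\nu=O(\varepsilon)$, the recursion gives
$$\nu'=(1-2h)\nu-ih\beta+O(h^2\varepsilon),$$
so $\nu=O(\varepsilon)$ at all times by induction. Moreover,
$$\operatorname{Re}\frac wS=1+O(h),\qquad\operatorname{Im}\frac wS=\frac{\varepsilon\alpha^2}4+\frac V2+O(h\varepsilon).$$
Since $S'=S-hg/2$, it follows that
$$\log\Big|\frac{S'}S\Big|^2=h\Big[-m-\beta^2+\beta\Big(\frac{\varepsilon\alpha^2}4+\frac V2\Big)\Big]+O(h^2m).$$
The bounded quantity $\Gamma=(V^2-\varepsilon sV)/4$ satisfies
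$$\Gamma'-\Gamma=h\Big(\frac V2-\frac{\varepsilon s}4\Big)(\beta-2V)+O(h^2m).$$
Subtracting the last two displays and completing the square, we obtain
$$\log\Big|\frac{S'}S\Big|^2-(\Gamma'-\Gamma)=-mh\,\Psi_{\lambda_0}(\alpha,s)+h\Big(V-\frac{\varepsilon s}4\Big)^2+O(h^2m).$$
Take $\theta=\vartheta/(mh)$ and sum over the steps. For a constant $C'$ independent of $n$,
$$\|\xi_n\|^{-2\theta}\le|S_n|^{-2\theta}\le C'\prod_{j\le n}e^{\vartheta(\Psi_{\lambda_0}(\alpha_j,s)+Ch)} .$$
By (12), the right side is a supermartingale for small $h$. Lemma 2(d) gives $mh\,\theta_*\ge\vartheta$, which completes the proof. ∎
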